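\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\title{Uniform decay and echoes of the beam energy in a transmission
wave/beam system with a local Kelvin-Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An undamped string is attached to an Euler-Bernoulli beam. The beam carries a Kelvin-Voigt damping on an interior segment, where the damping coefficient lies between two positive constants. The total energy of this system has no uniform decay rate, and we ask what is left of the exponential stability of the beam. First we prove that, for all data of finite energy, the energy of the beam is at most $Ct^{-2/3}$ times the initial energy, and that this rate is sharp. Second, we suppose that the string is initially at rest. Then the total energy obeys the same sharp bound, and the beam receives one short echo for each round trip in the string. In the worst case over the data, the $n$-th echo has an energy of order $n^{-14/9}$ and a delay of order $n^{-1/3}$. We compute its exact limit profile when the damping coefficient has a limit at the end of the damped segment that faces the string.
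\end{abstract}

\section{Introduction and motivation}

Let a beam occupy the interval $(0,l)$ and a string the interval $(l,L)$. The two are joined at $x=l$ by a sliding clamp, and a segment $(\alpha,\beta)$ of the beam is viscoelastic. The displacements $w_1$ and $w_2$ solve
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot w_1+(w_1''+D_b\dot w_1'')''=0&\text{in }(0,l)\times(0,+\infty)\\
\ddot w_2-w_2''=0&\text{in }(l,L)\times(0,+\infty)\\
w_1(l,t)=w_2(l,t),\quad w_1'(l,t)=0&\text{for }t>0\\
w_1'''(l,t)+w_2'(l,t)=0&\text{for }t>0\\
w_1(0,t)=w_1'(0,t)=w_2(L,t)=0&\text{for }t>0\\
w_m(\cdot,0)=w_m^0,\quad \dot w_m(\cdot,0)=w_m^1&\text{for }m=1,2.
\end{array}\right.
\end{equation}
Primes and dots stand for derivatives in $x$ and in $t$. Throughout the paper
\begin{equation}\label{hyp}
D_b=b\,\chi_{(\alpha,\beta)},\qquad 0<\alpha<\beta<l<L,\qquad b\in L^\infty(\alpha,\beta),\qquad b\ge c_0>0 .
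\end{equation}
The energy of the beam and the total energy are
\[
E_B(t)=\frac12\int_0^l\big(|\dot w_1|^2+|w_1''|^2\big)\ud x,\qquad
E(t)=E_B(t)+\frac12\int_l^L\big(|\dot w_2|^2+|w_2'|^2\big)\ud x .
\]

K.~Liu and Z.~Liu~\cite{LL} showed that a local Kelvin-Voigt damping makes a clamped beam exponentially stable. Hassine~\cite{Ha} introduced~\eqref{sys} to see how this property is affected by a conservative string. He proved that $E(t)=O(t^{-2})$ for data in the domain of the generator, and that exponential stability is lost. Akil, Issa and Wehbe~\cite{AIW} improved his rate for the companion system in which the string is damped, and treated fractional dampings and a hinged junction. Other dampings of string/beam systems are studied in~\cite{AJM,LHX}, and the related wave/heat system in~\cite{ZZ,BPS,Pa}. The polynomial rates in these works concern the total energy of regular solutions. They give no rate for data which are merely of finite energy, and for the total energy no such rate exists.

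This does not tell us where the energy stays. We therefore ask: \emph{does the beam itself still come to rest at a uniform rate?} As far as we know, this question has not been considered. The answer is yes, with no regularity required of the data, but the rate is algebraic. The table gives the exact order, for large $t$, of the largest possible energy when $E(0)=1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & total energy $E(t)$ & beam energy $E_B(t)$\\ \hline
all data of finite energy & $1$ & $t^{-2/3}$\\
string initially at rest & $t^{-2/3}$ & $t^{-14/9}$ at the echoes
\end{tabular}
\end{center}
The first entry restates the lack of exponential stability, and the other three are new. The last one is the direct counterpart of the theorem of Liu and Liu, since the energy is both injected and measured in the beam. In that case the decay is far from monotone. At a fixed distance from the echoes, the energy of the beam is $O(\e^{-ct^{1/4}})$.

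Here is the mechanism, in informal terms. At a high frequency $\lambda$ the beam is almost a rigid wall for the string. Away from the resonances of the segment $(\beta,l)$, a pulse in the string loses only a fraction $\lambda^{-3/4}$ of its energy at each reflection. So the frequencies that survive at time $t$ are those with $\lambda\gtrsim t^{4/3}$. During a reflection, however, the beam borrows a larger fraction $\lambda^{-1/2}$ and then gives most of it back. This explains $t^{-2/3}$. A pulse emitted by the beam pays this factor twice, and the reflections also disperse it. The dispersion is weakest halfway between two resonances, where an Airy caustic forms and leaves a factor $t^{-2/9}$. Thus $\frac{14}9=\frac23+\frac23+\frac29$.

The resolvent criterion of Borichev and Tomilov~\cite{BT} needs regular data, so we work with the solution itself. We describe the damped component by its transfer function, as Paunonen~\cite{Pa} does for the total energy, and we expand the solution in successive reflections. Such expansions are classical; see~\cite{AW} for the echoes of a string coupled to an oscillator. The Airy behaviour near an extremum of the group velocity is classical too~\cite{W}. The main work here is to estimate the $n$-th reflection in operator norm, uniformly across the resonances and for a coefficient $b$ which is only measurable.

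Section~\ref{s2} contains the statements. Section~\ref{s3} computes the response of the beam at the junction. Section~\ref{s4} gives the upper bounds for general data, Section~\ref{s5} describes the echoes, and Section~\ref{s6} shows that the bounds of Section~\ref{s4} are attained.

\section{Preliminary and main results}\label{s2}

Let
\begin{gather*}
W=\{w\in H^2(0,l):w(0)=w'(0)=w'(l)=0\},\\
V=\{(w_1,w_2)\in W\times H^1(l,L):w_1(l)=w_2(l),\ w_2(L)=0\}.
\end{gather*}
We norm $\mathcal H=V\times L^2(0,L)$ so that the square of the norm is twice the energy. The operator
\begin{gather*}
\A(w,v)=\big(v_1,v_2,-(w_1''+D_bv_1'')'',w_2''\big),\\
\mathcal D(\A)=\{(w,v)\in V\times V: w_1''+D_bv_1''\in H^2(0,l),\ w_2\in H^2(l,L),\ w_1'''(l)+w_2'(l)=0\}
\end{gather*}
generates a contraction semigroup on $\mathcal H$, by the Lumer-Phillips theorem (see~\cite[Proposition 2.1]{Ha}). Its orbits are the solutions of~\eqref{sys}.

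Taking the supremum over all solutions with $E(0)=1$, we put
\[
\mathcal B(t)=\sup E_B(t),\qquad \mathcal M(t)=\sup\int_t^{t+T}E_B(t')\ud t',
\]
where $T=2(L-l)$ is the duration of a round trip in the string. Taking it only over the solutions with $E(0)=1$ and $w_2^0=w_2^1=0$, we put
\[
\mathcal S(t)=\sup E(t),\qquad \mathcal R(t)=\sup E_B(t).
\]
We allow complex data. This does not change the suprema, because the energies of the real and imaginary parts add up. We write $d=l-\beta$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O$, depend only on $\alpha,\beta,l,L$ and $b$ unless we say otherwise.

\begin{thm}\label{thm1}
Assume~\eqref{hyp}. Then for all $t\ge0$
\[
\mathcal B(t)\asymp(1+t)^{-2/3},\qquad \mathcal S(t)\asymp(1+t)^{-2/3},\qquad \mathcal M(t)\asymp(1+t)^{-4/3}.
\]
\end{thm}

In particular $\int_0^\infty E_B(t)\ud t\le CE(0)$ for every solution, although $\mathcal B$ is not integrable. The lower bounds exclude exponential stability, so $\|\e^{t\A}\|=1$ for all $t$ and every $b$ as in~\eqref{hyp}.

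The second result describes the echoes. We denote by $\Ai$ the Airy function, for which $\|\Ai\|_\infty=\max_\R|\Ai|=0.5356\ldots$

\begin{thm}\label{thm2}
Assume~\eqref{hyp}. For an integer $n\ge1$ and $0\le\tau\le T$ put $\zeta=n^{1/4}(2\tau/d)^{3/4}$.
\begin{enumerate}
\item[(i)] For each $\tau_0\in(0,T)$ there are $c,C>0$ such that $\mathcal R(nT+\tau)\le C\e^{-cn^{1/4}}$ whenever $\tau_0\le\tau\le T$.
\item[(ii)] There are constants $0<\gamma_-\le\gamma_+<\infty$ such that, as $n\to\infty$ and uniformly in $\tau\in[0,T]$,
\[
\|\Ai\|_\infty^2\,\zeta^{8/9}\e^{-2\gamma_+\zeta}-o(1)\le n^{14/9}\,\mathcal R(nT+\tau)\le\|\Ai\|_\infty^2\,\zeta^{8/9}\e^{-2\gamma_-\zeta}+o(1).
\]
In particular $\sup_{0\le\tau\le T}\mathcal R(nT+\tau)\asymp n^{-14/9}$ for large $n$.
\item[(iii)] If $b(x)\to b_*$ as $x\to\beta^-$, one can take $\gamma_-=\gamma_+=\gamma:=\sqrt2\,\sin(\pi/8)\,b_*^{-1/4}$. Hence
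\[
\lim_{n\to\infty}n^{14/9}\sup_{0\le\tau\le T}\mathcal R(nT+\tau)=\|\Ai\|_\infty^2\Big(\frac{4}{9\e\gamma}\Big)^{8/9}.
\]
\end{enumerate}
\end{thm}

In case (iii) the limit profile peaks at the delay $\tau=\frac d2\big(\frac4{9\gamma}\big)^{4/3}n^{-1/3}$. The constant in (iii) does not depend on $\alpha,\beta,l,L$. It is proportional to $b_*^{2/9}$, so a more viscous damper gives stronger echoes.

\section{Response of the beam at the junction}\label{s3}

In this section we make the string infinite, so that it acts on the beam as a dashpot. We identify $X=W\times L^2(0,l)$ with a closed subspace of $\LL=L^2(0,l)^2$ through $(w,v)\mapsto(w'',v)$. The data for which the string is at rest form the subspace $X_0=H_0^2(0,l)\times L^2(0,l)$. Its orthogonal complement in $\LL$ is spanned by $(1,0)$ and $(x,0)$. Besides the inner product of $\LL$ we use the bilinear form
\[
[z,\tilde z]=\int_0^l(z_2\tilde z_2-z_1\tilde z_1)\ud x=\langle\tilde z,Jz\rangle,\qquad J(z_1,z_2)=(-\bar z_1,\bar z_2).
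\]
The isometric involution $J$ preserves $X$ and $X_0$.

Define $\A_0(w,v)=(v,-(w''+D_bv'')'')$ on the pairs $(w,v)\in W\times W$ with $w''+D_bv''\in H^2(0,l)$ and $w'''(l)=v(l)$. Then
\begin{equation}\label{diss}
\re\langle\A_0(w,v),(w,v)\rangle=-\int_0^lD_b|v''|^2\ud x-|v(l)|^2 .
\end{equation}
For $s\in\mathbb C$ and $w,\varphi\in W$ let
\[
a_s(w,\varphi)=\int_0^l\big(s^2w\varphi+(1+sD_b)w''\varphi''\big)\ud x+s\,w(l)\varphi(l).
\]
The equation $(s-\A_0)(w,v)=z_0=(w^0,w^1)$ means that $v=sw-w^0$ and
\begin{equation}\label{res}
a_s(w,\varphi)=\int_0^l\big((w^1+sw^0)\varphi+D_b(w^0)''\varphi''\big)\ud x+w^0(l)\varphi(l),\qquad\varphi\in W.
\end{equation}
Since $a_1$ is coercive, $\A_0$ generates a contraction semigroup on $X$.

We call $s$ \emph{regular} if $a_s$ defines an isomorphism from $W$ onto its dual. For regular $s$ we define $u_s\in W$, the profile $\Phi$ and the reflection coefficient $r$ by
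\[
a_s(u_s,\varphi)=\varphi(l)\quad(\varphi\in W),\qquad\Phi(s)=(u_s'',su_s)\in X,\qquad r(s)=1-2su_s(l).
\]
These functions are holomorphic and commute with complex conjugation. From~\eqref{res} we get $a_s(v,\varphi)=\int_0^l(sw^1\varphi-(w^0)''\varphi'')\ud x$. The choice $\varphi=u_s$ gives
\begin{equation}\label{recip}
v(l)=[z_0,\Phi(s)]\qquad\text{when }(w,v)=(s-\A_0)^{-1}z_0 .
\end{equation}
With $\E(w;x_0,x_1)=\int_{x_0}^{x_1}(|sw|^2+|w''|^2)\ud x$ we also have
\begin{equation}\label{en}
\re a_s(w,\bar s\bar w)=(\re s)\,\E(w;0,l)+|s|^2\int_0^lD_b|w''|^2\ud x+|sw(l)|^2 .
\end{equation}

At high frequency we write $s=ik^2$, with $k$ in
\[
\Omega=\{k=\kappa+i\eta:\ \kappa\ge k_0,\ |\eta|\le\delta\kappa^{-1/2}\}.
\]
Here $\delta\in(0,1]$ is small and $k_0$ is large; both will be adjusted finitely many times. On $\Omega$ we have $|\re s|\le2\delta\kappa^{1/2}$. Conversely, every $s$ with $\im s\ge k_0^2$ and $|\re s|\le2\delta(\im s)^{1/4}$ comes from some $k\in\Omega$.

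\begin{lem}\label{obs}
Let $k\in\Omega$, $x_*\in\{\beta,l\}$, $f\in L^2(0,x_*)$ and $w\in H^2(0,x_*)$. Assume that $w'(0)=0$, that $w'(l)=0$ if $x_*=l$, and that $M=(1+sD_b)w''-f$ satisfies $M''=k^4w$. For $\frac{\alpha+\beta}2\le x_1\le\beta$ put $N(x_1)=\|w''\|_{L^2(\alpha,x_1)}+\|f\|_{L^2}$. Then, with constants independent of $\delta$ and for $0\le m\le3$,
\begin{gather}
\|M^{(m)}\|_{L^2(\alpha,x_1)}\lesssim\kappa^{2+m/2}N(x_1),\qquad
\|M^{(m)}\|_{L^\infty(\alpha,x_1)}\lesssim\kappa^{9/4+m/2}N(x_1),\label{gn}\\
\E(w;0,\alpha)\lesssim\kappa^{7/2}N(x_1)^2,\quad
\E(w;\alpha,x_1)\lesssim\kappa^2N(x_1)^2,\quad
\E(w;\beta,x_*)\lesssim\kappa^{7/2}N(\beta)^2 .\label{el}
\end{gather}
\end{lem}

\begin{proof}
In $L^2(\alpha,x_1)$ we have $\|M\|\lesssim\kappa^2N(x_1)$ and $\|M''''\|=|k|^4\|w''\|\lesssim\kappa^4N(x_1)$. The Gagliardo-Nirenberg inequalities give~\eqref{gn}. Since $w=k^{-4}M''$, the second bound in~\eqref{el} follows.

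The function $\mathcal F(x)=-(\e^{-k|x|}+\sin k|x|)/(4k^3)$ is a fundamental solution of $\partial_x^4-k^4$. Put $f_0=f\chi_{(0,\alpha)}$, $w_f=\mathcal F''*f_0$ and $M_f=w_f''-f_0=k^4\mathcal F*f_0$. On $[0,\alpha]$,
\[
|w_f|+\kappa^{-1}|w_f'|+\kappa^{-2}|M_f|+\kappa^{-3}|M_f'|\lesssim\kappa^{-1}\|f\| .
\]
On this interval $\tilde w=w-w_f$ satisfies $\tilde w''=M-M_f$ and $\tilde w''''=k^4\tilde w$. Thus
\[
\tilde w=C_1\cos k(x-\alpha)+C_2\sin k(x-\alpha)+C_3\e^{k(x-\alpha)}+C_4\e^{-kx}.
\]
Up to errors $O(\e^{-\kappa\alpha}\max|C_m|)$, the numbers $\tilde w(\alpha)$, $k^{-1}\tilde w'(\alpha)$, $k^{-3}\tilde w'''(\alpha^-)$ and $k^{-1}\tilde w'(0)$ equal
\[
C_1+C_3,\qquad C_2+C_3,\qquad C_3-C_2,\qquad C_1\sin k\alpha+C_2\cos k\alpha-C_4 .
\]
By~\eqref{gn} and $w'(0)=0$ these four numbers are $O(\kappa^{-1/4}N(x_1))$. Hence so are $C_1,\dots,C_4$, which gives the first bound in~\eqref{el}. The third is obtained in the same way on $(\beta,l)$, using $w'(l)=0$.
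\end{proof}

\begin{lem}\label{open}
Every $s$ with $\re s\ge0$, and every $s=ik^2$ with $k\in\Omega$, is regular. We have $|r(s)|<1$ if $\re s\ge0$ and $s\ne0$. Moreover $\|\e^{t\A_0}\|\le C\e^{-ct}$.
\end{lem}

\begin{proof}
If $s\notin(-\infty,0)$, the values of $1+sD_b$ lie on a compact segment that avoids $0$. So a multiple of $a_s$ is a compact perturbation of a coercive form, and it suffices to prove uniqueness. This is clear for $s=0$.

Let $\re s\ge0$ and $s\neq0$. Suppose that $w$ solves the system $(1+sD_b)w''=M$, $M''=-s^2w$, and that $w''=0$ on $(\alpha,\beta)$. Then $M=w=0$ on $(\alpha,\beta)$, hence everywhere. With~\eqref{en} this gives uniqueness. It also gives
\[
1-|r(s)|^2=4(\re s)\,\E(u_s;0,l)+4|s|^2\int_0^lD_b|u_s''|^2\ud x>0 .
\]

Now let $k\in\Omega$. Every continuous functional on $W$ can be written $\int_0^lf\varphi''\ud x$, with $\|f\|$ equal to its norm. If $a_s(w,\cdot)$ is this functional, then~\eqref{en} and Lemma~\ref{obs} give
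\[
\kappa^4\|w''\|_{L^2(\alpha,\beta)}^2\lesssim\delta\kappa^4N(\beta)^2+\kappa^{15/4}\|f\|N(\beta).
\]
For small $\delta$ we get $N(\beta)\lesssim\|f\|$ and $\E(w;0,l)\lesssim\kappa^{7/2}\|f\|^2$. So $s$ is regular.

By~\eqref{res}, the resolvent of $\A_0$ is therefore holomorphic and polynomially bounded in a region $\re s\ge-c(1+|\im s|)^{1/4}$. For data in the domain of a high power of $\A_0$, we move the contour in the Laplace inversion formula to the boundary of this region. For $t\ge1$ the resulting integral converges in operator norm and is $O(\e^{-ct})$.
\end{proof}

Next we describe how the part $(0,\beta)$ reacts to a force and a moment applied at $\beta$. On $W_\beta=\{w\in H^2(0,\beta):w(0)=w'(0)=0\}$ let
\[
a_s^\beta(w,\varphi)=\int_0^\beta\big(s^2w\varphi+(1+sD_b)w''\varphi''\big)\ud x .
\]
From now on $y=x-\beta$.

\begin{lem}\label{ntd}
For $k\in\Omega$ and $m\in\{0,1\}$ there is a unique $g_m\in W_\beta$ with $a_s^\beta(g_m,\varphi)=\varphi^{(m)}(\beta)$ for all $\varphi\in W_\beta$. With $G_{mm'}=g_m^{(m')}(\beta)$ for $m'\in\{0,1\}$, we have
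\begin{equation}\label{G}
\E(g_m;0,\beta)^{1/2}\lesssim\kappa^{-7/4+m/2},\qquad|G_{mm'}|+\kappa|\partial_kG_{mm'}|\lesssim\kappa^{-7/2+(m+m')/2}.
\end{equation}
For real $k$ we have $-\im G_{00}\asymp k^{-7/2}$. If $b(x)\to b_*$ as $x\to\beta^-$, then
\begin{equation}\label{Glim}
k^{7/2}G_{00}\longrightarrow-\sqrt2\,\e^{i\pi/8}b_*^{-1/4}\qquad\text{as }k\to+\infty .
\end{equation}
\end{lem}

\begin{proof}
Let $w$ be a solution. We use Lemma~\ref{obs} with $f=0$. For a smooth real function $\chi$, the test function $\varphi=\bar s\chi\bar w$ gives
\begin{multline}\label{cut}
(\re s)\int_0^\beta\chi\big(|sw|^2+|w''|^2\big)\ud x+|s|^2\int_0^\beta\chi D_b|w''|^2\ud x\\
=\re\varphi^{(m)}(\beta)-\re\Big(\bar s\int_0^\beta M(2\chi'\bar w'+\chi''\bar w)\ud x\Big).
\end{multline}
By~\eqref{gn}, $|w^{(m')}(\beta)|\lesssim\kappa^{-3/4+m'/2}N(\beta)$. Taking $\chi=1$ we find
\[
\kappa^4N(\beta)^2\lesssim\delta\kappa^4N(\beta)^2+\kappa^{5/4+m/2}N(\beta).
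\]
So $N(\beta)\lesssim\kappa^{-11/4+m/2}$ for small $\delta$, and the bound for $G_{mm'}$ follows. The same computation shows that the homogeneous problem has only the zero solution. Existence follows from the Fredholm alternative.

Now fix $\frac{\alpha+\beta}2\le x_1<x_2\le\beta$. Take $0\le\chi\le1$, equal to $1$ on $[0,x_1]$ and to $0$ near $[x_2,\beta]$. Then~\eqref{cut}, \eqref{gn} and~\eqref{el} give
\[
\kappa^4N(x_1)^2\le C\delta\kappa^4N(x_1)^2+C_\chi\kappa^{7/2}N(x_2)^2,
\]
so $N(x_1)\lesssim\kappa^{-1/4}N(x_2)$. Three such steps give $N(\frac{\alpha+\beta}2)\lesssim\kappa^{-3/4}N(\beta)$. By~\eqref{el} we get $\E(w;0,\beta)\lesssim\kappa^2N(\beta)^2$, which is the first bound in~\eqref{G}. Differentiating the equation of $g_m$ in $s$ and testing with $g_{m'}$, we obtain
\[
\partial_sG_{mm'}=-\int_0^\beta\big(2sg_mg_{m'}+D_bg_m''g_{m'}''\big)\ud x=O\big(\kappa^{-11/2+(m+m')/2}\big).
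\]
Since $\partial_k=2ik\partial_s$, this completes~\eqref{G}.

Let $k$ be real and $w=g_0$. Then~\eqref{cut} with $\chi=1$ reads $-\im G_{00}=k^2\int D_b|g_0''|^2\ud x$. The natural boundary condition $M'(\beta)=-1$ and~\eqref{gn} give $N(\beta)\gtrsim k^{-11/4}$. Hence $-\im G_{00}\asymp k^{-7/2}$.

To prove~\eqref{Glim}, put $\rho_1=\e^{-i\pi/8}b_*^{-1/4}k^{1/2}$, $\rho_2=i\rho_1$ and, for $y\le0$,
\[
M_*=\frac{\e^{\rho_2y}-\e^{\rho_1y}}{\rho_1-\rho_2},\qquad g_*=k^{-4}M_*'' .
\]
Then $sb_*g_*''=M_*$ and $|g_*''|\lesssim k^{-5/2}\e^{-c\sqrt k|y|}$. At $x=\beta$ we have $M_*=0$, $M_*'=-1$ and $g_*=-k^{-4}(\rho_1+\rho_2)$. Let $\chi$ vanish on $[0,\alpha]$ and equal $1$ near $\beta$. Integration by parts gives
\[
g_*(\beta)=a_s^\beta(g_0,\chi g_*)=G_{00}+\int_\alpha^\beta\chi\,\big(1+s(b-b_*)\big)g_*''g_0''\ud x+O(\e^{-c\sqrt k}).
\]
In $L^2(\alpha,\beta)$ the norms of $g_0''$ and $g_*''$ are $O(k^{-11/4})$, and that of $(b-b_*)g_*''$ is $o(k^{-11/4})$. So the integral is $o(k^{-7/2})$, and~\eqref{Glim} follows.
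\end{proof}

We can now compute $\Phi$ and $r$. Put
\[
\theta=kd+\tfrac\pi4,\qquad\sigma=|\sin(\kappa d+\tfrac\pi4)|+\kappa^{-1/2}.
\]
The quantity $\sigma$ is small near the resonances of the segment $(\beta,l)$.

\begin{lem}\label{prof}
There are holomorphic functions $\ve$ and $A$ on $\Omega$, with
\begin{equation}\label{eps}
\ve=k^3G_{00}+O(\kappa^{-1}),\qquad A=2^{-1/2}+O(\kappa^{-1/2}),\qquad|\partial_k\ve|+|\partial_kA|\lesssim\kappa^{-3/2},
\end{equation}
such that, with $\vartheta=\theta+\ve$,
\begin{equation}\label{rPhi}
r=\frac{1-Y}{1+Y},\qquad\Phi=-\frac{\Psi}{2k(1+Y)\sin\vartheta},\qquad
Y=-\frac i{2k}\Big(1+\cot\vartheta-\frac{2A\e^{-kd}}{\sin\vartheta}\Big).
\end{equation}
Here $\Psi=(k^{-2}\psi'',i\psi)$ satisfies $\|\Psi\|_{L^2(0,\beta)}\lesssim\kappa^{-3/4}$, and on $(\beta,l)$
\begin{equation}\label{psi}
\psi=\cos(ky+\tfrac\pi4+\ve)-A\e^{-ky}+(\sin\vartheta-A\e^{-kd})\e^{k(y-d)}.
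\end{equation}
Moreover
\begin{equation}\label{size}
|\sin\vartheta|\asymp\sigma,\qquad|Y|+\|\Phi\|\lesssim(\kappa\sigma)^{-1}\le\kappa^{-1/2},\qquad-\log|r|\asymp\kappa^{-3/2}\sigma^{-2}.
\end{equation}
\end{lem}

\begin{proof}
For two unknowns $\tilde\ve,\tilde A$ we define on $(\beta,l)$
\[
\tilde\psi=\cos(ky+\tfrac\pi4)-\tilde\ve\sin(ky+\tfrac\pi4)-\tilde A\e^{-ky}+(\sin\theta+\tilde\ve\cos\theta-\tilde A\e^{-kd})\e^{k(y-d)},
\]
so that $\tilde\psi'(l)=0$. We extend it to $(0,\beta)$ by $-\tilde\psi'''(\beta^+)g_0+\tilde\psi''(\beta^+)g_1$. Then the moment $(1+sD_b)\tilde\psi''$ and its derivative are continuous at $\beta$. The continuity of $\tilde\psi$ and $\tilde\psi'$ at $\beta$ is a linear system for $(\tilde\ve,\tilde A)$. Apart from coefficients which are exponentially small together with their $k$-derivatives, it reads
\begin{align*}
\frac{1-\tilde\ve}{\sqrt2}-\tilde A&=-k^3G_{00}\Big(\frac{1+\tilde\ve}{\sqrt2}+\tilde A\Big)-k^2G_{10}\Big(\frac{1-\tilde\ve}{\sqrt2}+\tilde A\Big),\\
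-\frac{1+\tilde\ve}{\sqrt2}+\tilde A&=-k^2G_{01}\Big(\frac{1+\tilde\ve}{\sqrt2}+\tilde A\Big)-kG_{11}\Big(\frac{1-\tilde\ve}{\sqrt2}+\tilde A\Big).
\end{align*}
By~\eqref{G} the coefficients on the right are $O(\kappa^{-1/2})$, with derivatives $O(\kappa^{-3/2})$. So there is a unique solution $(\tilde\ve,\tilde A)=(0,2^{-1/2})+O(\kappa^{-1/2})$, and its derivative is $O(\kappa^{-3/2})$. The sum of the two equations gives $\tilde\ve=k^3G_{00}+O(\kappa^{-1})$.

Set $\ve=\arctan\tilde\ve$, $A=\tilde A\cos\ve$ and $\psi=\tilde\psi\cos\ve$. This gives~\eqref{eps} and~\eqref{psi}. The bound for $\Psi$ on $(0,\beta)$ comes from~\eqref{G}.

Since $\ve(k)=\ve(\kappa)+O(\kappa^{-2})$, Lemma~\ref{ntd} shows that $-\im\vartheta=-d\eta-\im\ve\asymp\kappa^{-1/2}$ if $\delta$ is small. Hence $|\sin\vartheta|\asymp\sigma$. The function $Y$ defined in~\eqref{rPhi} therefore satisfies $|Y|\lesssim(\kappa\sigma)^{-1}$ and
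\begin{equation}\label{ReY}
\re Y=\frac{\sinh(-2\im\vartheta)}{4\kappa|\sin\vartheta|^2}+O(\kappa^{-5/2}\sigma^{-1})\asymp\kappa^{-3/2}\sigma^{-2}.
\end{equation}
From~\eqref{psi} we get $\psi'''(l)=2k^3\sin\vartheta$ and $s\psi(l)=-Y\psi'''(l)$. Thus
\[
a_s(\psi,\varphi)=\big(s\psi(l)-\psi'''(l)\big)\varphi(l)=-2k^3(1+Y)\sin\vartheta\,\varphi(l),\qquad\varphi\in W.
\]
This identifies $u_s$ and gives~\eqref{rPhi}. Finally $1-|r|^2=4\re Y/|1+Y|^2$, so that $-\log|r|=2(1+O(\kappa^{-1/2}))\re Y$. This proves~\eqref{size}.
\end{proof}

We cut the real $k$-axis at the resonances. Let
\[
k_j=\big(j+\tfrac14\big)\frac\pi d,\qquad I_j=\{k_j+\xi/d:\ |\xi|\le\pi/2\},
\]
so that $\sin\theta=(-1)^j\cos\xi$ on $I_j$. We take the threshold $k_0$ to be the left end of some $I_{j_0}$ with $j_0$ large. From now on $j\ge j_0$. Put
\[
\gamma_j=-k_j^{3/2}\log|r(ik_j^2)|,\qquad\gamma_-=\liminf\gamma_j,\qquad\gamma_+=\limsup\gamma_j .
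\]
By~\eqref{size} we have $\gamma_j\asymp1$. By~\eqref{ReY} and~\eqref{eps} we have $\gamma_j=-k_j^{7/2}\im G_{00}(k_j)+o(1)$. So~\eqref{Glim} gives
\begin{equation}\label{gamma}
\gamma_-=\gamma_+=\sqrt2\,\sin(\pi/8)\,b_*^{-1/4}\qquad\text{if }b(\beta^-)=b_* .
\end{equation}

For $n\ge1$ we write $h_j=nk_j^{-3/2}$, so that $k_j^{-1}=n^{-2/3}h_j^{2/3}$. On $I_j$ we have $|r|^n\le\e^{-ch_j/\sigma^2}$ and $\sigma\asymp\frac\pi2-|\xi|+k_j^{-1/2}$. Therefore
\begin{gather}
\int_{I_j}\frac{|r|^n}{k\sigma^2}\ud k\lesssim\frac1{k_j}\int_0^3\e^{-ch_j/u^2}\frac{\ud u}{u^2}\lesssim n^{-2/3}h_j^{1/6}\e^{-ch_j},\label{w1}\\
\sup_{I_j}|r|^n\|\Phi\|^2\lesssim k_j^{-2}h_j^{-1}\e^{-ch_j}\lesssim n^{-4/3}.\label{w2}
\end{gather}

The last lemma says that different intervals $I_j$ are almost orthogonal. For $F:[k_0,\infty)\to\LL$ let
\[
\|F\|_*^2=\sup_{\|z\|=1}\sum_j\sup_{k\in I_j}|\langle F(k),z\rangle|^2 .
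\]
For a scalar function $\mu$, the Cauchy-Schwarz inequality gives the operator bound
\begin{equation}\label{cs}
\Big\|\int_{k_0}^\infty\mu(k)\,[\,\cdot\,,F(k)]\,\tilde F(k)\ud k\Big\|\le\|F\|_*\|\tilde F\|_*\sup_j\int_{I_j}|\mu|\ud k .
\end{equation}
Here and below, vector integrals over unbounded sets are taken in the weak sense. Let
\[
\psi_0=\cos(ky+\tfrac\pi4)-2^{-1/2}\e^{-ky}+\sin\theta\,\e^{k(y-d)},\qquad\Psi_0=(k^{-2}\psi_0'',i\psi_0)\chi_{(\beta,l)},\qquad e_j=\Psi_0(k_j).
\]

\begin{lem}\label{orth}
The quantities $\|\Psi_0\|_*$, $\|\partial_k\Psi_0\|_*$, $\|k^{1/5}(\Psi-\Psi_0)\|_*$ and $\|\Psi\|_*$ are finite. For $j\le j'$,
\begin{equation}\label{gram}
\langle e_j,e_{j'}\rangle=d\,\delta_{jj'}+O(k_j^{-1}),\qquad\langle e_j,\bar e_{j'}\rangle=O(k_j^{-1}),\qquad\operatorname{dist}(e_j,X_0)=O(k_j^{-1}).
\end{equation}
\end{lem}

\begin{proof}
Let $F(k)$ be one of $\e^{\pm iky}$, $\e^{-ky}$, $\e^{k(y-d)}$, multiplied by a fixed bounded $\mathbb C^2$-valued function supported in $[\beta,l]$. Then $\phi(k)=\langle F(k),z\rangle$ and $\phi'(k)$ are Fourier or Laplace transforms of functions whose $L^2$ norm is $O(\|z\|)$. Both transforms are bounded on $L^2(0,\infty)$, and $\sup_{I_j}|\phi|^2\lesssim\int_{I_j}(|\phi|^2+|\phi'|^2)\ud k$. So $\|F\|_*<\infty$.

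The functions $\Psi_0$, $\partial_k\Psi_0$ and $k^{1/2}(\Psi-\Psi_0)\chi_{(\beta,l)}$ are finite sums of such $F$, with coefficients bounded in $k$. The part of $k^{1/5}\Psi$ on $(0,\beta)$ is controlled by $\sum_jk_j^{2/5-3/2}<\infty$. This proves the first assertion.

On $(\beta,l)$, the function $e_j$ differs from $(-1,i)\cos(k_jy+\frac\pi4)$ by a bounded function whose $L^1$ norm is $O(k_j^{-1})$. Since $k_j-k_{j'}\in\frac\pi d\mathbb Z$ and $(-1,i)\perp(-1,-i)$, we get the first two relations in~\eqref{gram}. The inner products of $e_j$ with $(1,0)$ and $(x,0)$ are $O(k_j^{-1})$, which gives the third.
\end{proof}

\section{Energy arising from the whole structure}\label{s4}

Here we prove the upper bounds of Theorem~\ref{thm1}. Let $z(t)=(w_1(t),\dot w_1(t))\in X$ and $z_0=z(0)$, so that $E_B(t)=\frac12\|z(t)\|^2$. Let $p(t)=\frac12(\dot w_2+w_2')(l,t)$ be the wave arriving at the junction. By d'Alembert's formula,
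\[
p(t+T)=p(t)-\dot w_1(l,t)\qquad(t>0),
\]
and $p_0=p\chi_{(0,T)}$ is given by
\begin{equation}\label{p0}
p_0(t)=\tfrac12\big((w_2^0)'+w_2^1\big)(l+t),\qquad p_0(T-t)=\tfrac12\big((w_2^0)'-w_2^1\big)(l+t),\qquad0<t<\tfrac T2 .
\end{equation}
Thus $\|p_0\|_{L^2}^2$ is the initial energy of the string, and $\int_0^Tp_0\ud t=-w_1^0(l)$.

The shear condition at the junction reads $w_1'''(l,t)=\dot w_1(l,t)-2p(t)$. We take Laplace transforms, first for data in $\mathcal D(\A)$ and then by density. We find $\hat z=(s-\A_0)^{-1}z_0+2\hat p\,\Phi$. By~\eqref{recip}, the transform of $\dot w_1(l,\cdot)$ is $[z_0,\Phi]+(1-r)\hat p$. Hence, for $\re s>0$,
\begin{equation}\label{lap}
\hat z=(s-\A_0)^{-1}z_0+\frac{2Q\Phi}{1-q},\qquad q=\e^{-sT}r,\qquad Q=\hat p_0-\e^{-sT}[z_0,\Phi].
\end{equation}

Let $\mathbb H^1$ and $\mathbb H^2$ be the Hardy spaces of the right half-plane. By~\eqref{diss}, the orbit $(w,v)=\e^{t\A_0}z_0$ satisfies $\int_0^\infty|v(l,t)|^2\ud t\le\frac12\|z_0\|^2$. With~\eqref{recip} and the Paley-Wiener theorem, this gives
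\begin{equation}\label{hardy}
\|\langle\Phi,\tilde z\rangle\|_{\mathbb H^2}\lesssim\|\tilde z\|\quad(\tilde z\in\LL),\qquad\|Q\|_{\mathbb H^2}\lesssim E(0)^{1/2}.
\end{equation}
The high frequency part of the $m$-th reflection is
\[
Z_m(\tau)=\frac1\pi\int_{|\lambda|\ge\Lambda}\e^{i\lambda\tau}\,(r^mQ\Phi)(i\lambda)\ud\lambda,\qquad\Lambda=k_0^2 .
\]
Only the last two reflections matter.

\begin{pro}\label{refl}
For $E(0)=1$, $n\ge2$ and $0\le\tau\le T$,
\[
\|z(nT+\tau)-Z_n(\tau)-Z_{n-1}(\tau+T)\|\le C\e^{-cn^{1/4}}.
\]
The term $Z_n$ can be omitted if $w_2^0=w_2^1=0$. The term $Z_{n-1}$ can be omitted if $\tau\ge\tau_0>0$, with $c,C$ then depending on $\tau_0$. Both can be omitted if both conditions hold.
\end{pro}

\begin{proof}
Let $t=nT+\tau$. In~\eqref{lap} write $(1-q)^{-1}=\sum_{m=0}^nq^m+q^{n+1}(1-q)^{-1}$. By the Paley-Wiener theorem, the last term contributes only after the time $(n+1)T$. Since $r^mQ\langle\Phi,\tilde z\rangle\in\mathbb H^1$, we obtain
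\begin{equation}\label{sum}
z(t)=\e^{t\A_0}z_0+\frac1{\pi i}\sum_{m=0}^n\int_{i\R}\e^{s(t-mT)}r^mQ\Phi\ud s .
\end{equation}
The first term is $O(\e^{-ct})$ by Lemma~\ref{open}. If $p_0=0$, then $Q$ contains the factor $\e^{-sT}$, and the term $m=n$ vanishes because $\tau\le T$.

For $m\in\{n-1,n\}$ we deform the segment $[-i\Lambda,i\Lambda]$ into the half-circle $\mathcal C=\{|s|=\Lambda,\ \re s\ge0\}$. Since $\max_{\mathcal C}|r|<1$, this part of the integral is $O(\e^{-cn})$. The rest is $Z_m(t-mT)$.

It remains to bound the sum of the terms $m<n'$, where $n'\in\{n-1,n\}$ and $t-n'T\ge\tau_0$. For $n'=n-1$ this condition always holds with $\tau_0=T$.

By Lemma~\ref{open}, the only zero of $1-q$ in $\re s\ge0$ is $s=0$. It is simple, since $-q'(0)=T+2u_0(l)$ and $u_0(l)=\|u_0''\|^2>0$. Also $[z_0,\Phi(0)]=-w_1^0(l)=\hat p_0(0)$, so $Q(0)=0$. Put
\[
s_\pm=-\delta'\pm i\Lambda,\qquad\Gamma_\pm=\{-\delta'(\lambda/\Lambda)^{1/4}\pm i\lambda:\ \lambda\ge\Lambda\}.
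\]
We fix $0<\delta'\le\delta$, independent of the data, so small that $|q|<1$ on the segments $[s_\pm,\pm i\Lambda]$ and that $r$, $\Phi$ and $Q/(1-q)$ are holomorphic near the rectangle with vertices $s_\pm$, $\pm i\Lambda$.

Between $\Gamma_\pm$ and the imaginary axis, \eqref{size} gives $|r|\le\e^{-c\lambda^{-3/4}}$, $\|\Phi\|\lesssim\lambda^{-1/4}$ and $|Q|\lesssim\e^{-T\re s}$, where $\lambda=|\im s|$. For $m<n'$ the integrand in~\eqref{sum} is thus $O(\lambda^{-1/4}\e^{\tau_0\re s})$ there. So we may replace $i\R$ by $\Gamma_-\cup[s_-,s_+]\cup\Gamma_+$.

Since $t-(m+1)T\ge\tau_0+(n'-1-m)T$, the integrand on $\Gamma_\pm$ is at most
\[
C\exp\big(-c(n'-m)\lambda^{1/4}-cm\lambda^{-3/4}\big)\le C\exp\big(-c\lambda^{1/4}-c(n'-1)\lambda^{-3/4}\big).
\]
As $\lambda^{1/4}+n\lambda^{-3/4}\ge n^{1/4}$, the curves $\Gamma_\pm$ contribute $O(\e^{-cn^{1/4}})$ in total.

On $[s_-,s_+]$ the sum of the integrands is
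\[
\big(\e^{st}-\e^{s(t-n'T)}r^{n'}\big)\frac{Q\Phi}{1-q}.
\]
The first part is $O(\e^{-\delta't})$. For the second we deform $[s_-,s_+]$ into $[s_-,-i\Lambda]\cup\mathcal C\cup[i\Lambda,s_+]$. On this path $\max|r|<1$, so this part is $O(\e^{-cn})$.
\end{proof}

We now estimate $Z_m$ for $m\ge1$. By~\eqref{rPhi}, \eqref{w1} and Lemma~\ref{orth},
\[
\int_\Lambda^\infty|r|^{2m}|\langle\Phi,\tilde z\rangle|^2\ud\lambda\lesssim\sum_j\sup_{I_j}|\langle\Psi,\tilde z\rangle|^2\int_{I_j}\frac{|r|^m}{k\sigma^2}\ud k\lesssim m^{-2/3}\|\tilde z\|^2 .
\]
Negative frequencies are handled by conjugation. The Cauchy-Schwarz inequality then gives the first bound below. The second follows from Plancherel's theorem and~\eqref{w2}:
\begin{equation}\label{Z}
\sup_{\tau}\|Z_m(\tau)\|^2\lesssim m^{-2/3}\|Q\|_{L^2(i\R)}^2,\qquad\int_\R\|Z_m(\tau)\|^2\ud\tau\lesssim m^{-4/3}\|Q\|_{L^2(i\R)}^2 .
\end{equation}
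These bounds hold for any $Q\in L^2(i\R)$. With~\eqref{hardy} and Proposition~\ref{refl} they give $\mathcal B(t)\lesssim(1+t)^{-2/3}$ and $\mathcal M(t)\lesssim(1+t)^{-4/3}$.

We treat $\mathcal S$ by duality. Let $S(w,v)=(w,-v)$ on $\mathcal H$. For two elements of $\mathcal D(\A)$,
\[
\langle\A(w,v),S(\tilde w,\tilde v)\rangle_{\mathcal H}=\langle v,\tilde w\rangle_V+\langle w,\tilde v\rangle_V+\int_0^lD_bv_1''\,\overline{\tilde v_1''}\ud x .
\]
This form is Hermitian, so $S\A S\subset\A^*$. Both operators are generators, so they are equal and $(\e^{t\A})^*=S\e^{t\A}S$. The subspace $X_0\subset\mathcal H$ is invariant under $S$. If $P_0$ is the orthogonal projection of $\LL$ onto $X_0$, we conclude that
\begin{equation}\label{dual}
\mathcal S(t)=\sup_{E(0)=1}\tfrac12\|P_0z(t)\|^2\le\mathcal B(t),
\end{equation}
where the supremum is over all data. This proves the upper bounds of Theorem~\ref{thm1}.

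\section{Energy arising from the beam}\label{s5}

In this section we prove Theorem~\ref{thm2}, so $p_0=0$ and $z_0\in X_0$. Part (i) is contained in Proposition~\ref{refl}. Part (iii) follows from (ii) and~\eqref{gamma}, since $\zeta^{8/9}\e^{-2\gamma\zeta}$ is largest at $\zeta=4/(9\gamma)$. It remains to prove (ii). All the estimates below are uniform in $\tau\in[0,T]$.

By~\eqref{lap} and~\eqref{rPhi} we have $Z_{n-1}(\tau+T)=-Kz_0$, where $Kz=K^+z+\overline{K^+\bar z}$ and
\[
K^+=\int_{k_0}^\infty\mu(k)\,[\,\cdot\,,\Psi]\,\Psi\ud k,\qquad\mu(k)=\frac{\e^{ik^2\tau}\,r^n}{2\pi k(1-Y^2)\sin^2\vartheta}.
\]
Proposition~\ref{refl} gives
\begin{equation}\label{RK}
\mathcal R(nT+\tau)^{1/2}=\|KP_0\|+O(\e^{-cn^{1/4}}).
\end{equation}
The rest of the proof rests on two lemmas. Let $c_j=\int_{I_j}\mu\ud k$.

\begin{lem}\label{airy}
Uniformly in $j$ and in $0<\xi_0\le\pi/2$,
\begin{gather}
\Big|\int_{\xi_0\le\pm\xi\le\pi/2}\mu(k_j+\xi/d)\ud\xi\Big|\lesssim n^{-5/6}\xi_0^{-1/2},\label{tail}\\
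n^{7/9}d\,|c_j|=h_j^{4/9}\e^{-\gamma_jh_j}|\Ai(\omega_j)|+O(n^{-1/72}),\label{cj}
\end{gather}
where
\begin{equation}\label{omega}
\omega_j=\Big(\frac n{k_j}\Big)^{2/3}\Big(1-\frac{2k_j^2\tau}{nd}\Big)=n^{2/9}h_j^{4/9}\Big(1-\Big(\frac\zeta{h_j}\Big)^{4/3}\Big).
\end{equation}
\end{lem}

\begin{proof}
Write $k=k_j+\xi/d$, $\rho=\cos\xi$, $h=h_j$ and $\nu=n/k_j=n^{1/3}h^{2/3}$. Let $\xi_1=\arccos(k_j^{-1/2})$.

For $|\xi|\ge\xi_1$ we have $\sigma\asymp k_j^{-1/2}$. By~\eqref{size}, the integral of $|\mu|$ over this set is $O\big(k_j^{-1/2}\exp(-cnk_j^{-1/2})\big)=O(n^{-1})$.

For $|\xi|\le\xi_1$ we have $\sigma\asymp\rho$, and we write
\[
\mu=\e^{i\phi(\xi)}f(\xi),\qquad\phi(\xi)=\frac{2k_j\tau}d\,\xi-\nu\tan\xi .
\]
Since $\sin\vartheta=\pm\rho+O(k_j^{-1/2})$ and $|\sin\vartheta|\asymp\rho$, formulas~\eqref{rPhi} and~\eqref{eps} give
\begin{equation}\label{dY}
\partial_\xi Y=\frac i{2k_j\rho^2}+O(k_j^{-3/2}\rho^{-3}),\qquad
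\frac{\partial_\xi r}r=-\frac{2\partial_\xi Y}{1-Y^2}=-\frac i{k_j\rho^2}+O(k_j^{-3/2}\rho^{-3}).
\end{equation}
The main term of $n\,\partial_\xi r/r$ is the derivative of $-i\nu\tan\xi$. The derivative of $k^2\tau-2k_j\tau\xi/d$ is $O(1)$. The logarithmic derivative of $k(1-Y^2)\sin^2\vartheta$ is $O(\rho^{-1})$. Hence $|f'/f|\lesssim\rho^{-1}+h\rho^{-3}$, and~\eqref{size} gives
\begin{equation}\label{amp}
|f|+\rho|f'|\lesssim k_j^{-1}\rho^{-2}\e^{-ch/\rho^2}.
\end{equation}

We use van der Corput's lemma~\cite[Chapter VIII, \S1.2]{St}: for a smooth real phase on an interval $I$, one has $|\int_I\e^{i\phi}|\le8(\inf_I|\phi''|)^{-1/2}$. Here $|\phi''|=2\nu|\sin\xi|\rho^{-3}$ increases with $|\xi|$. So $P(\xi)=\int_\xi^{\xi_1}\e^{i\phi}$ satisfies $|P(\xi)|\lesssim(\nu\xi_0)^{-1/2}\rho^{3/2}$ for $\xi_0\le\xi\le\xi_1$. Therefore
\begin{align*}
\Big|\int_{\xi_0}^{\xi_1}\e^{i\phi}f\ud\xi\Big|&=\Big|P(\xi_0)f(\xi_0)+\int_{\xi_0}^{\xi_1}Pf'\ud\xi\Big|\\
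&\lesssim k_j^{-1}(\nu\xi_0)^{-1/2}\Big(\sup_{0<u\le1}u^{-1/2}\e^{-ch/u^2}+\int_0^2u^{-3/2}\e^{-ch/u^2}\ud u\Big)\\
&\lesssim k_j^{-1}(\nu\xi_0)^{-1/2}h^{-1/4}\e^{-ch}=n^{-5/6}\xi_0^{-1/2}h^{1/12}\e^{-ch}.
\end{align*}
Negative $\xi$ are treated in the same way. This proves~\eqref{tail}.

Now take $\xi_0=n^{-1/12}$. By~\eqref{tail}, the set $|\xi|\ge\xi_0$ contributes $O(n^{-19/24})$ to $d\,c_j=\int\mu\ud\xi$. For $|\xi|\le\xi_0$ we replace $f(\xi)$ by $f(0)$ and $\phi(\xi)$ by $\phi'(0)\xi-\nu\xi^3/3$, which differs from it by $O(\nu|\xi|^5)$. Then we extend the integral to $\R$. By~\eqref{amp} and van der Corput's lemma, these three steps cost at most
\[
Ck_j^{-1}\e^{-ch}\big(\xi_0^2+\nu\xi_0^6+(\nu\xi_0)^{-1/2}\big)\lesssim n^{-19/24}.
\]
Since $-\nu^{-1/3}\phi'(0)=\omega_j$, we obtain
\[
d\,c_j=2\pi f(0)\,\nu^{-1/3}\Ai(\omega_j)+O(n^{-19/24}).
\]
Finally $2\pi|f(0)|=k_j^{-1}\e^{-\gamma_jh}(1+O(k_j^{-1}))$, $k_j^{-1}\nu^{-1/3}=n^{-7/9}h^{4/9}$ and $\frac{19}{24}-\frac79=\frac1{72}$. This gives~\eqref{cj}.
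\end{proof}

\begin{lem}\label{diag}
In operator norm on $\LL$, we have $K^+=\sum_jc_j[\,\cdot\,,e_j]\,e_j+O(n^{-4/5})$.
\end{lem}

\begin{proof}
By~\eqref{cs}, Lemma~\ref{orth} and~\eqref{w1}, replacing $\Psi$ by $\Psi_0$ in $K^+$ costs at most
\[
C\sup_jk_j^{-1/5}\int_{I_j}|\mu|\ud k\lesssim n^{-2/15-2/3}\sup_jh_j^{2/15+1/6}\e^{-ch_j}\lesssim n^{-4/5}.
\]
Put $\Pi(k)=[\,\cdot\,,\Psi_0(k)]\Psi_0(k)$. For $k\in I_j$ let $\tilde\mu(k)$ be the oriented integral of $\mu$ from $k$ to the nearer end of $I_j$. Integration by parts on each half of $I_j$ gives
\[
\int_{I_j}\mu\,\Pi\ud k=c_j\Pi(k_j)+\int_{I_j}\tilde\mu\,\partial_k\Pi\ud k .
\]
By~\eqref{tail}, $\int_{I_j}|\tilde\mu|\ud k\lesssim n^{-5/6}$. So~\eqref{cs} and Lemma~\ref{orth} show that the sum over $j$ of the last integrals is $O(n^{-5/6})$.
\end{proof}

Note that $\frac45>\frac79$. We claim that
\begin{equation}\label{norm}
n^{7/9}\|KP_0\|=\sup_j\,h_j^{4/9}\e^{-\gamma_jh_j}|\Ai(\omega_j)|+o(1).
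\end{equation}
Fix $\epsilon>0$ and let $\mathcal J=\{j:n^{7/9}d|c_j|\ge\epsilon\}$. By Lemmas~\ref{diag} and~\ref{orth}, $K$ differs from
\[
K_{\mathcal J}=\sum_{j\in\mathcal J}\big(c_j[\,\cdot\,,e_j]\,e_j+\bar c_j[\,\cdot\,,\bar e_j]\,\bar e_j\big)
\]
by at most $(C\epsilon+o(1))n^{-7/9}$, with $C$ independent of $\epsilon$.

Suppose that $\mathcal J$ is not empty and that $n$ is large. The implied constants in this paragraph may depend on $\epsilon$. Since $\Ai$ tends to $0$ at $\pm\infty$, \eqref{cj} shows that $h_j\asymp1$ and $\omega_j=O(1)$ for $j\in\mathcal J$. By~\eqref{omega},
\begin{equation}\label{loc}
h_j=\zeta\big(1+O(n^{-2/9})\big),\qquad k_j\asymp n^{2/3}\qquad(j\in\mathcal J).
\end{equation}
Hence $\mathcal J$ has $O(n^{4/9})$ elements. By~\eqref{gram}, the Gram matrix of the family $(e_j,\bar e_j)_{j\in\mathcal J}$ is $d\,\mathrm{Id}+O(n^{4/9-2/3})$ in operator norm. It follows that $\|K_{\mathcal J}\|=(d+o(1))\max_{\mathcal J}|c_j|$. Up to a factor $1+o(1)$, this norm is attained at $Je_j$, where $j$ is a maximizing index. By~\eqref{gram} this vector lies within $o(1)$ of $X_0$. So also $\|K_{\mathcal J}P_0\|=(d+o(1))\max_{\mathcal J}|c_j|$.

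Whether or not $\mathcal J$ is empty, we have shown that $n^{7/9}\|KP_0\|$ differs from $n^{7/9}d\sup_j|c_j|$ by at most $C\epsilon+o(1)$. As $\epsilon$ is arbitrary, \eqref{cj} gives~\eqref{norm}.

We finally evaluate the supremum in~\eqref{norm}. The terms that exceed a fixed positive number satisfy~\eqref{loc}. So the supremum is at most $\|\Ai\|_\infty\zeta^{4/9}\e^{-\gamma_-\zeta}+o(1)$.

For the lower bound we may assume that $\zeta$ stays in a compact subset of $(0,\infty)$, because $\zeta^{4/9}\e^{-\gamma_+\zeta}$ tends to $0$ at both ends. Put $k_*=(n/\zeta)^{2/3}$. Then $\omega_j=\omega(k_j)$, where $\omega(k)=(n/k)^{2/3}(1-k^2/k_*^2)$. We have $\omega(k_*)=0$ and $-\omega'\asymp n^{-4/9}$ on $[k_*/2,2k_*]$. Hence some $\omega_j$ lies within $O(n^{-4/9})$ of the point where $|\Ai|$ is largest, and for this index $h_j=\zeta+o(1)$. So the supremum is at least $\|\Ai\|_\infty\zeta^{4/9}\e^{-\gamma_+\zeta}-o(1)$.

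We insert these two bounds in~\eqref{norm} and~\eqref{RK} and take squares. This gives (ii) and ends the proof of Theorem~\ref{thm2}.

\section{Optimality of the uniform rates}\label{s6}

It remains to prove the lower bounds of Theorem~\ref{thm1}. We put in the string a pulse whose phase compensates in advance for the dispersion of $n$ reflections.

Let $n$ be large, and choose $j$ with $|k_j-n^{2/3}|\le\pi/d$. Put $z_*=(-1)^{j+1}e_j$. By Lemma~\ref{orth}, $\langle\Psi(k),e_j\rangle=d+O(|k-k_j|)+o(1)$ on $I_j$. So~\eqref{rPhi} and~\eqref{size} provide $\epsilon_0>0$, independent of $n$, such that for $|k-k_j|\le\epsilon_0$
\begin{equation}\label{pos}
\sigma\asymp1,\qquad|r|^n\asymp1,\qquad\re\langle\Phi(ik^2),z_*\rangle\asymp\|\Phi(ik^2)\|\asymp k_j^{-1}.
\end{equation}
Fix a smooth function $\chi\ge0$, not identically zero, supported in $(-\epsilon_0,\epsilon_0)$. Define $g\in L^2(\R)$ by its Fourier transform
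\[
\int_\R\e^{-i\lambda t}g(t)\ud t=k_j^{-1/2}\chi(\sqrt\lambda-k_j)\,\e^{-i\lambda T/2}\,r(i\lambda)^{-n}\qquad(\lambda>0),
\]
extended by $0$ wherever $\chi$ vanishes or $\lambda\le0$. The support lies in an interval of length $O(k_j)$. On it, \eqref{dY} gives $|\partial_\lambda r|\lesssim k_j^{-2}$. Hence
\[
\|g\|_{L^2}\asymp1,\qquad\|(t-\tfrac T2)g\|_{L^2}\lesssim k_j^{-1}+nk_j^{-2}\lesssim n^{-1/3},\qquad\int_\R g\ud t=0 .
\]
So the part of $g$ outside $(0,T)$ is $O(n^{-1/3})$ both in $L^2$ and in $L^1$. The function
\[
p_0=\Big(g-\frac1T\int_0^Tg\ud t\Big)\chi_{(0,T)}
\]
therefore satisfies $\|p_0-g\|_{L^2(\R)}\lesssim n^{-1/3}$. Since $p_0$ has mean zero, \eqref{p0} defines initial data in $\mathcal H$ with $z_0=0$ and $E(0)=\|p_0\|^2\asymp1$.

For these data $Q=\hat p_0$. By~\eqref{Z}, replacing $p_0$ by $g$ changes $Z_n$ by $O(n^{-2/3})$. For $T/4\le\tau\le T$, Proposition~\ref{refl} thus gives
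\[
\langle z(nT+\tau),z_*\rangle=\frac1{\pi\sqrt{k_j}}\int_0^\infty\e^{i\lambda(\tau-T/2)}\chi(\sqrt\lambda-k_j)\langle\Phi(i\lambda),z_*\rangle\ud\lambda+O(n^{-2/3}).
\]
If $|\tau-T/2|\le\epsilon_1/k_j$, the exponential equals $\e^{ik_j^2(\tau-T/2)}(1+O(\epsilon_1))$ on the support of the integrand. For a small fixed $\epsilon_1>0$, \eqref{pos} yields
\[
|\langle z(nT+\tau),z_*\rangle|\gtrsim k_j^{-1/2}\asymp n^{-1/3}\qquad\text{for }|\tau-T/2|\le\epsilon_1/k_j .
\]
By~\eqref{gram} the same bound holds with $P_0z_*$ in place of $z_*$. Hence $\|P_0z(t)\|^2\gtrsim n^{-2/3}$ on a time interval of length $\asymp n^{-2/3}$ centred at $nT+T/2$. With~\eqref{dual} we conclude that
\[
\mathcal B(nT+\tfrac T2)\ge\mathcal S(nT+\tfrac T2)\gtrsim n^{-2/3},\qquad\mathcal M(nT)\gtrsim n^{-4/3}.
\]
The functions $\mathcal B$, $\mathcal S$ and $\mathcal M$ are nonincreasing, because $\e^{t\A}$ is a contraction semigroup. So these lower bounds extend to all $t\ge0$, and Theorem~\ref{thm1} is proved.

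\end{document}
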